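# A Simpler Regret Proof for Thompson Sampling Based on Deep Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

TSDR-T is a Thompson Sampling algorithm for contextual bandits that trains every layer of a ReLU network but explores with the last hidden layer only. Its regret was shown to be $\mathcal O(\sqrt T)$ when the width $m$ is polynomially large and the hidden-layer gradients are $o(\sqrt m)$. We give a simpler, self-contained proof. We work under the conditions of Neural Thompson Sampling, including its normalization of features by the width, and we allow any scale for the initial output layer. As in that work, the bound also depends on an effective dimension, a kernel norm of the reward, and logarithms. The proof does not linearize the hidden layers, use convergence to the neural tangent kernel, or define saturated arms. One identity reduces training to ridge regression, and independence of the arms' samples bounds the regret of each round. The proof also shows that the gradient assumption is a condition on the initial output scale: with high probability it fails at the usual unit scale, and it holds when the scale tends to zero.

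## 1 Introduction

In the *contextual bandit* problem, an agent repeatedly sees one context for each of $K$ arms, plays an arm, and observes only that arm's reward. It must therefore spend some rounds learning about arms that do not currently look best. *Thompson Sampling* (TS) [3] does this by drawing a plausible mean reward for every arm and playing the largest draw.

When a neural network predicts the rewards, the variance of these draws has to be designed. NeuralTS [2] computes it from the gradient with respect to all weights. Thompson Sampling based on Deep Representation (TSDR) [1] computes it from the last hidden layer, which the forward pass already provides. The main theorem of [1] concerns the theoretical variant, TSDR-T. It states that TSDR-T matches the $\mathcal O(\sqrt T)$ regret of NeuralTS, provided the width $m$ is polynomially large and the representation is within $o(\sqrt m)$ of the full gradient.

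That theorem rests on the neural tangent kernel (NTK) analysis of [2]. The analysis needs a uniform Taylor approximation of the network, a bound on the drift of its gradients, and convergence of their Gram matrix. It then carries the resulting errors through an argument about saturated and unsaturated arms.

In this paper we prove the theorem without these steps, using three lemmas.

1. At initialization, the features have a predictable Gram matrix and are locally Lipschitz in the weights. Moreover, the gradient assumption forces the output weights to be small.
2. With small output weights, comparing two values of the training objective shows that the trained network is close to ridge regression on its initial features.
3. Because the arms are sampled independently, the expected regret of a round is controlled by the standard deviation of the played arm.

We prove all three, keeping the width polynomial in the depth. No theorem about wide networks or about TS is quoted. Besides textbook probability, we use only the confidence bound for linear ridge regression [4].

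The text of [1] available to us defers its "classical conditions" to an appendix that it does not include. We take them to be the conditions of [2], whose algorithm [1] identifies as a special case of its generalized method. Sections 2 and 3 state them in full, including a normalization that the pseudocode of [1] omits.

Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 states the theorem, which is proved in Appendix A. Section 5 covers earlier work and Section 6 concludes.

## 2 Preliminaries

There are $T$ rounds and $N=TK$ contexts $x_{t,k}$. Playing arm $a_t$ in round $t$ yields $r_t=h(x_{t,a_t})+\xi_t$, where $h$ is unknown. With the reward noise averaged out, the regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_k h(x_{t,k})-h(x_{t,a_t}).$$

The network has depth $L\ge2$, even width $m=2n$, and weights $w=(W_1,\dots,W_{L-1},w_{\rm last})$. It computes

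$$\phi(x;w)=\mathrm{ReLU}\big(W_{L-1}\cdots\mathrm{ReLU}(W_1x)\big),\qquad f(x;w)=\sqrt m\,w_{\rm last}^\top\phi(x;w).$$

The deep representation is $f_{\rm repr}=\sqrt m\,\phi$. We write $w_1$ for the initial weights and $\phi(x)=\phi(x;w_1)$. Norms of weight collections and gradients are Euclidean, norms of other matrices are spectral, and $\|y\|_M^2=y^\top My$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

**Condition 1 (contexts).** The contexts are fixed in advance. Each has the form $(u;u)/\sqrt2$ with $\|u\|=1$.

**Condition 2 (rewards).** We have $|h|\le1$. Given everything up to and including the choice of $a_t$, the noise satisfies $\mathbb E e^{z\xi_t}\le e^{z^2R^2/2}$ for all real $z$.

**Condition 3 (initialization).** Initially $W_l=\mathrm{diag}(A_l,A_l)$ and $w_{\rm last}=\alpha(v;-v)$, where $\alpha\ge0$ is deterministic. The entries of $A_l$ are $\mathcal N(0,2/n)$, those of $v$ are $\mathcal N(0,1/n)$, and all are independent.

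The initialization of [2] is the case $\alpha=1$. For every $\alpha$, the two halves of the network cancel, so $f(x;w_1)=0$ on all contexts.

For unit vectors $a,a'$ and a standard Gaussian vector $g$, we have $2\,\mathbb E[\mathrm{ReLU}(g^\top a)\mathrm{ReLU}(g^\top a')]=\kappa(a^\top a')$, where [5]

$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad \kappa'(\rho)=1-\frac{\arccos\rho}{\pi}\in[0,1].$$

Let $\Sigma^{(1)}=\Theta^{(1)}$ be the Gram matrix of the $N$ contexts. With all operations taken entrywise, define

$$\Sigma^{(l+1)}=\kappa(\Sigma^{(l)}),\qquad \Theta^{(l+1)}=\Theta^{(l)}\kappa'(\Sigma^{(l)})+\Sigma^{(l+1)}.$$

Put $\Sigma=\Sigma^{(L)}$ and $H=\Sigma+\alpha^2(\Theta^{(L)}-\Sigma)/2$. For $\alpha=1$ this is the NTK matrix of [2]. The factor $\alpha^2$ appears because hidden-layer gradients are proportional to $\alpha$. The entries of $\Theta^{(l)}$ are at most $l$ in absolute value, so

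$$\|H-\Sigma\|\le\alpha^2LN. \tag{1}$$

**Condition 4 (kernel).** $H\succeq\lambda_0I$ for some $\lambda_0>0$.

Let $\mathbf h\in\mathbb R^N$ list the values of $h$ on the contexts. For a regularization parameter $\lambda>0$, set

$$\Gamma=\log\det(I+H/\lambda),\qquad B=\max\Big\{1,\sqrt{2\mathbf h^\top H^{-1}\mathbf h}\Big\}.$$

The effective dimension of [2] is $\Gamma/\log(1+TK/\lambda)$.

## 3 The Algorithm

**Algorithm 1: TSDR-T [1].** Given $\nu,\lambda>0$, set $M_1=\lambda I$. For $t=1,\dots,T$:

1. For each arm, compute $\hat\sigma_{t,k}=\|\phi(x_{t,k};w_t)\|_{M_t^{-1}}$ and independently draw $X_{t,k}\sim\mathcal N\big(f(x_{t,k};w_t),\nu\hat\sigma_{t,k}^2\big)$.
2. Play $a_t=\arg\max_kX_{t,k}$ and observe $r_t$.
3. Let $w_{t+1}$ be a minimizer, over all the weights, of
$$J_{t+1}(w)=\sum_{i\le t}\big(f(x_{i,a_i};w)-r_i\big)^2+m\lambda\|w-w_1\|^2.$$
4. Set $M_{t+1}=M_t+\phi(x_{t,a_t};w_{t+1})\phi(x_{t,a_t};w_{t+1})^\top$.

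Steps 1 and 4 use $f_{\rm repr}/\sqrt m$, following the normalization in [2]. The pseudocode of [1] does not display this factor. Appendix B shows that without it a wide network would make the algorithm ignore its data.

Two observations drive our analysis. The first concerns training. Put $\theta_t=\sqrt m\,(w_{t,\rm last}-w_{1,\rm last})$. Since $f(x;w_1)=0$, every context satisfies the exact identity

$$f(x;w_t)-\theta_t^\top\phi(x)=w_{t,\rm last}^\top\,\sqrt m\,\big(\phi(x;w_t)-\phi(x)\big). \tag{2}$$

The penalty keeps $w_t$ within order $m^{-1/2}$ of $w_1$, so a Lipschitz bound keeps $\sqrt m\,(\phi(x;w_t)-\phi(x))$ bounded. If the output weights are small, then the right side of (2) is small. We never need the direction in which the features move.

The second concerns sampling. The winning sample can fall below the optimal mean reward only if all competitors of the optimal arm fall below it. On that same event the optimal arm wins with constant probability, because its sample is independent of theirs. The shortfall can therefore be charged to plays of the optimal arm.

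## 4 Theoretical Analysis

The representation $f_{\rm repr}$ is the gradient of $f$ with respect to $w_{\rm last}$. After padding with zeros, its distance from the full gradient is the norm of the gradient in $w_{\rm repr}=(W_1,\dots,W_{L-1})$. The assumption of [1] is thus the following, with $\varepsilon=o(1)$ as $m\to\infty$.

**Assumption 1.** $\|\nabla_{w_{\rm repr}}f(x_{t,k};w_t)\|\le\varepsilon\sqrt m$ for every round $t$ and arm $k$.

For $\delta\in(0,1)$, define

$$\beta=2\sqrt\lambda\,B+R\sqrt{\Gamma+1+2\log(4/\delta)},\qquad \Lambda=TK+L+\lambda+\lambda^{-1}+\lambda_0^{-1}+R+\log(4/\delta).$$

**Theorem 1.** *There is an absolute polynomial $P$ with the following property. Suppose that Conditions 1–4 hold, $m\ge P(\Lambda)$, $\varepsilon\le1/P(\Lambda)$, and $\nu\ge c_0\beta^2$ for some $c_0>0$. Then, outside an event of probability at most $\delta$, Assumption 1 implies that Algorithm 1 satisfies*

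$$\mathrm{Regret}_T\le C_0\sqrt{\nu\,(1+\lambda^{-1})\,\big(\Gamma+\log(4/\delta)\big)\,T\log(2TK)}, \tag{3}$$

*where $C_0$ depends only on $c_0$. The same holds with Assumption 1 replaced by $\alpha\le2\varepsilon$.*

The proof is in Appendix A. Any $\varepsilon=o(1)$ meets the requirement on $\varepsilon$ for large $m$, and a rate $\varepsilon=m^{-c}$ meets it at polynomial width.

**The rate.** The parameters of [2] correspond to $\lambda=1+1/T$ and a value of $\nu$ within constant factors of $\beta^2$. With these choices, (3) is at most a constant times the bound of [2, Theorem 3.5], and it omits that bound's explicit factors of $L$. It is $\mathcal O(\sqrt T)$ in the same sense, with $\Gamma$, $B$ and logarithms suppressed. As with [2], these quantities can grow with $T$ on unfavorable instances [6]. When $\alpha\le2\varepsilon$, adding $2T\delta$ to (3) bounds the fully averaged regret.

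**The assumption.** Lemma 1(b) shows that, with high probability, Assumption 1 requires $\alpha\le2\varepsilon$. At $\alpha=1$ it therefore fails, and any theorem conditional on it is vacuous there. This is why we allow every $\alpha$. Conversely, Appendix B shows that the assumption holds with high probability when $\alpha\to0$ as $m\to\infty$. The last sentence of Theorem 1 lets the user secure (3) simply by choosing a small $\alpha$, for example $\alpha=0$.

## 5 Related Work

Frequentist bounds for linear TS were obtained by Agrawal and Goyal [7] through saturated arms, and by Abeille and Lazaric [8] through optimistic samples. Perneczky, Abeille and Janz [9] recently gave a short bound on the regret of a round using the Gaussian Poincaré and Cantelli inequalities, followed by two martingale inequalities. Kitamura, Liu and Szepesvári [10] simplify the analysis by changing the algorithm. These works perturb a parameter shared by all arms. TSDR-T samples the arms independently, which lets us use an elementary calculation and one application of Azuma's inequality. Our Lemma 3 adapts the independence argument of Agrawal and Goyal [11] for bandits without contexts.

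Exploration in the last layer was studied empirically by Riquelme et al. [12], and analyzed for an upper-confidence algorithm by Xu et al. [13]. The closest proofs to ours are those of [1] and [2], which use NTK theory [14] and perturbation estimates for wide networks [15, 16]. We keep the interpolation of $\mathbf h$ and the log-determinant comparison used in [2]. That paper also treats gradient descent and full-gradient exploration, neither of which is part of Theorem 1.

It is known that a zero output layer leads a wide network to learn with its last-layer kernel; see Daniely [17] and Calvo-Ordoñez et al. [18, Appendix B]. Our contribution is to observe that Assumption 1 forces essentially this regime, and that (2) and a comparison of objective values then replace the NTK analysis. Lemma 1(a) is a version of a result of Daniely, Frostig and Singer [19]. Lemma 1(c) is a version of the forward stability bound of Allen-Zhu, Li and Song [15], from whom we take the ideas of counting sign changes and splitting coordinates into blocks.

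## 6 Conclusion

Under the conditions and normalization of NeuralTS and the gradient assumption of [1], the regret bound for TSDR-T follows from a Lipschitz estimate, ridge regression, and independence of the sampled rewards. The assumption enters only once, to bound the initial output scale. Our argument leaves open whether TSDR-T has comparable regret at $\alpha=1$ without that assumption.

## Appendix A: Proof of Theorem 1

The first lemma collects what we need about the random initialization. It is proved in A.4.

**Lemma 1.** *Assume Conditions 1 and 3, and let $m\ge CL^4$. With probability at least $1-CN^2L^3e^{-c\sqrt m/L^2}$, the following hold for all contexts $x,x'$.*

*(a) $|\phi(x)^\top\phi(x')-\Sigma_{x,x'}|\le m^{-1/4}$ and $\frac12\le\|\phi(x)\|^2\le2$.*

*(b) $\|w_{1,\rm last}\|\le2\alpha$ and $\|\nabla_{W_{L-1}}f(x;w_1)\|\ge\alpha\sqrt m/2$.*

*(c) $\|\phi(x;w)-\phi(x)\|\le CL^3\|w-w_1\|$ for every $w$ with $\|w-w_1\|\le cL^{-9}$.*

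Call a quantity *negligible* if its size is at most $C\Lambda^C(\varepsilon+m^{-1/4})$. By enlarging $P$, we can make a negligible quantity smaller than any prescribed $c\Lambda^{-C}$. We do this finitely many times, and this determines $P$.

### A.1 Training is close to ridge regression

Write $\psi_i=\phi(x_{i,a_i})$, and define

$$V_t=\lambda I+\sum_{i<t}\psi_i\psi_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i<t}r_i\psi_i,\qquad \sigma_{t,k}=\|\phi(x_{t,k})\|_{V_t^{-1}}.$$

Lemma 1(a) gives $\lambda I\preceq V_t\preceq(\lambda+2T)I$, and hence

$$\frac1{4\Lambda}\le\sigma_{t,k}^2\le\frac2\lambda. \tag{4}$$

The lower bound lets us absorb approximation errors into $\sigma_{t,k}$, so that none reach the bandit argument.

**Lemma 2.** *Let $m$ and $\varepsilon$ be as in Theorem 1. Suppose that the conclusions of Lemma 1 hold, $\alpha\le2\varepsilon$, and $\sum_{i\le T}r_i^2\le6\Lambda^4$. Then for all $t,k$,*

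$$\tfrac12\sigma_{t,k}\le\hat\sigma_{t,k}\le2\sigma_{t,k},\qquad |f(x_{t,k};w_t)-\hat\theta_t^\top\phi(x_{t,k})|\le\sqrt\lambda\,\sigma_{t,k}.$$

*Proof.* Minimality gives $J_t(w_t)\le J_t(w_1)\le6\Lambda^4$, so $\|w_t-w_1\|\le3\Lambda^3/\sqrt m$. By Lemma 1(c), every context satisfies

$$\|\phi(x;w_t)-\phi(x)\|\le C\Lambda^6/\sqrt m. \tag{5}$$

Thus $\|M_t-V_t\|$ is negligible. So is $\|M_t^{-1}-V_t^{-1}\|\le\lambda^{-2}\|M_t-V_t\|$, and therefore so is $\hat\sigma_{t,k}^2-\sigma_{t,k}^2$. The first claim follows from (4).

By Lemma 1(b), $\|w_{t,\rm last}\|\le4\varepsilon+3\Lambda^3/\sqrt m$. Together with (2) and (5), this shows that

$$e_t(x):=f(x;w_t)-\theta_t^\top\phi(x)$$

is negligible on every context.

Now consider the ridge objective $Q_t(\theta)=\sum_{i<t}(\theta^\top\psi_i-r_i)^2+\lambda\|\theta\|^2$, whose minimizer is $\hat\theta_t$. The value $Q_t(\theta)$ equals $J_t$ at the network with the initial hidden layers and output weights $w_{1,\rm last}+\theta/\sqrt m$. Hence $J_t(w_t)\le Q_t(\hat\theta_t)$. Using also $\lambda\|\theta_t\|^2\le m\lambda\|w_t-w_1\|^2$, we get

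$$
\begin{aligned}
\|\theta_t-\hat\theta_t\|_{V_t}^2&=Q_t(\theta_t)-Q_t(\hat\theta_t)\le Q_t(\theta_t)-J_t(w_t)\\
&\le\sum_{i<t}\Big(2\,|f(x_{i,a_i};w_t)-r_i|\,|e_t(x_{i,a_i})|+e_t(x_{i,a_i})^2\Big).
\end{aligned}
$$

Each residual is at most $\sqrt{J_t(w_t)}\le3\Lambda^2$, so the sum is negligible. Choose $P$ so that the sum is at most $\lambda/4$ and $|e_t(x_{t,k})|\le1/(4\Lambda)\le\sqrt\lambda\,\sigma_{t,k}/2$. The second claim follows from Cauchy–Schwarz. ∎

### A.2 The regret of one round

**Lemma 3.** *Let $X_k\sim\mathcal N(\mu_k,s_k^2)$, $k\in[K]$, be independent, with $s_k>0$. Suppose that $h_k\in[-1,1]$ and $|\mu_k-h_k|\le bs_k$ for all $k$. Then $a=\arg\max_kX_k$ satisfies*

$$\mathbb E\big[\max_kh_k-h_a\big]\le C_b\sqrt{\log(2TK)}\;\mathbb Es_a+2/T,$$

*where $C_b$ depends only on $b$.*

*Proof.* Relabel the arms so that $h_1$ is largest. Put $z=\sqrt{2\log(2TK)}$ and

$$\mathcal E=\{X_k<h_1\text{ for all }k\ne1\},\qquad \mathcal B=\{X_k>\mu_k+zs_k\text{ for some }k\}.$$

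Then $\mathbb P(\mathcal B)\le1/T$. We always have $X_a\ge X_1$, and outside $\mathcal E$ we have $X_a\ge h_1$. Splitting $h_1-h_a$ at $X_a$ therefore gives

$$h_1-h_a\le(h_1-X_1)_+\mathbf 1_{\mathcal E}+(b+z)s_a+2\cdot\mathbf 1_{\mathcal B}.$$

Since $X_1$ is independent of $\mathcal E$, the first term has mean at most $(b+1)s_1\mathbb P(\mathcal E)$. Arm 1 is played whenever $\mathcal E$ occurs and $X_1\ge h_1$. With $p=\mathbb P(\mathcal N(0,1)\ge b)$, independence gives

$$p\,s_1\mathbb P(\mathcal E)\le s_1\mathbb P(a=1)\le\mathbb Es_a.$$

Hence $\mathbb E[h_1-h_a]\le\big((b+1)/p+b+z\big)\mathbb Es_a+2/T$. ∎

### A.3 Proof of the theorem

In this subsection, constants in the regret estimates may depend on $c_0$.

Take $P$ large enough that Lemma 1 fails with probability at most $\delta/4$, and condition on an initialization for which it holds. By part (b), Assumption 1 at $t=k=1$ implies $\alpha\le2\varepsilon$. This inequality is deterministic, so it suffices to prove (3) when it holds. We make no further use of Assumption 1.

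**The rewards are linear in the initial features.** Let $\Phi$ have the $N$ columns $\phi(x_{t,k})$, and let $G=\Phi^\top\Phi$. By Lemma 1(a) and (1), $\|G-H\|$ is negligible. We may take it to be at most $\min\{\lambda_0/2,\lambda/N\}$. Then $G\succeq H/2$, so $\theta^*=\Phi G^{-1}\mathbf h$ satisfies

$$\Phi^\top\theta^*=\mathbf h,\qquad\|\theta^*\|^2=\mathbf h^\top G^{-1}\mathbf h\le B^2.$$

Since $V_t\preceq\lambda I+\Phi\Phi^\top$, Weyl's eigenvalue inequality also gives, for $t\le T+1$,

$$\log\det(V_t/\lambda)\le\log\det(I+G/\lambda)\le\Gamma+N\|G-H\|/\lambda\le\Gamma+1. \tag{6}$$

**The predictions are accurate.** We use the following result [4, Theorem 2]. Suppose $r_i=\psi_i^\top\theta^*+\xi_i$, with predictable $\psi_i$, conditionally $R$-sub-Gaussian $\xi_i$, and $\|\theta^*\|\le B$. Then with probability at least $1-\delta/4$, for all $t$,

$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt\lambda\,B+R\sqrt{\log\det(V_t/\lambda)+2\log(4/\delta)}.$$

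In addition, with probability at least $1-\delta/4$, every $|\xi_t|$ is at most $R\sqrt{2\log(8T/\delta)}$. This implies $\sum_tr_t^2\le6\Lambda^4$. On these two events, Lemma 2 and (6) show that in every round

$$\tfrac12\sigma_{t,k}\le\hat\sigma_{t,k}\le2\sigma_{t,k}\quad\text{and}\quad|f(x_{t,k};w_t)-h(x_{t,k})|\le\beta\sigma_{t,k}\qquad\text{for all }k. \tag{7}$$

**Summing over rounds.** Let $I_t$ indicate that (7) holds in round $t$. It is determined before that round's samples are drawn. When $I_t=1$, Lemma 3 applies conditionally on the past, with $s_k=\sqrt\nu\,\hat\sigma_{t,k}$ and $b=2/\sqrt{c_0}$. Thus, for $\gamma=2C_b\sqrt{\nu\log(2TK)}$, the variables

$$Y_t=I_t\big(\Delta_t-\gamma\sigma_{t,a_t}-2/T\big)$$

have nonpositive conditional means. By (4) and $\nu\ge4c_0\lambda$, they satisfy $|Y_t|\le2+\gamma\sqrt{2/\lambda}\le C\gamma/\sqrt\lambda$. Azuma's inequality gives $\sum_tY_t\le C\gamma\sqrt{T\log(4/\delta)/\lambda}$ with probability at least $1-\delta/4$.

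Finally, $\det V_{t+1}=(1+\sigma_{t,a_t}^2)\det V_t$. The inequality $y\le(1+y)\log(1+y)$, together with (4) and (6), yields

$$\sum_t\sigma_{t,a_t}^2\le(1+2/\lambda)(\Gamma+1).$$

Outside the four failure events, whose total probability is at most $\delta$, every $I_t$ equals 1. Cauchy–Schwarz then gives

$$\mathrm{Regret}_T\le\gamma\sqrt{T(1+2/\lambda)(\Gamma+1)}+2+C\gamma\sqrt{T\log(4/\delta)/\lambda},$$

which implies (3). ∎

### A.4 Proof of Lemma 1

For $x=(u;u)/\sqrt2$, put

$$y_0=u,\qquad z_l=A_ly_{l-1},\qquad D_l=\mathrm{diag}(\mathbf 1\{z_l>0\}),\qquad y_l=D_lz_l.$$

Then $\phi(x)=(y_{L-1};y_{L-1})/\sqrt2$. We reveal the layers in order, so $y_{l-1}$ is fixed when $A_l$ is drawn.

We use Bernstein's inequality [20, Section 2.8] in the following form. Take $n$ independent variables, each bounded in absolute value by $2(g^2+g'^2)$ for some standard normals $g,g'$. For $0<\eta\le1$, their average is within $\eta$ of its mean except with probability $2e^{-cn\eta^2}$.

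**Part (a).** Take $\eta=m^{-1/4}/(4L)$. Let $a,a'$ be the normalized values of $y_{l-1}$ for two contexts, possibly equal. Bernstein's inequality gives

$$\big|\mathrm{ReLU}(A_la)^\top\mathrm{ReLU}(A_la')-\kappa(a^\top a')\big|\le\eta.$$

This holds for all pairs and layers except with probability $2N^2Le^{-cn\eta^2}$.

Since $\kappa(1)=1$, each layer multiplies squared norms by a factor in $[1-\eta,1+\eta]$. Hence $\big|\|y_l\|^2-1\big|\le2L\eta\le\frac12$ for all $l$. Normalizing the two vectors in the display changes their inner product by at most $\eta$. Since $\kappa$ is 1-Lipschitz, the error between the cosine at layer $l$ and $\Sigma^{(l+1)}_{x,x'}$ grows by at most $2\eta$ per layer. The final inner product therefore has error at most $2L\eta+2L\eta=m^{-1/4}$.

**Part (b).** The variables $\|v\|^2$ and $\|D_{L-1}v\|^2$ have means $1$ and $1/2$, given $y_{L-2}\neq0$. By Bernstein's inequality, $\|v\|^2\le2$ and $\|D_{L-1}v\|^2\ge1/4$ except with probability $4e^{-cn}$ per context. The first bound gives $\|w_{1,\rm last}\|\le2\alpha$. The gradient is the rank-one matrix

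$$\nabla_{W_{L-1}}f(x;w_1)=\alpha\sqrt{m/2}\;(D_{L-1}v;-D_{L-1}v)\,(y_{L-2};y_{L-2})^\top.$$

Its norm is $\alpha\sqrt{2m}\,\|D_{L-1}v\|\,\|y_{L-2}\|\ge\alpha\sqrt m/2$.

**Part (c).** By the Gaussian operator norm bound [20, Section 7.3], $\|A_l\|\le4$ for all $l\ge2$ except with probability $2Le^{-cn}$. Multiplying these norms already gives (c) with $C^L$ in place of $CL^3$, which suffices at fixed depth. The following three steps make the dependence on $L$ polynomial.

Fix a context and put $s=\lfloor c_1n/L^4\rfloor\ge1$, where $c_1$ is a small absolute constant. Call a diagonal matrix $E_l$ *admissible* if its entries lie in $[0,1]$ and it differs from $D_l$ in at most $s$ positions.

*Step 1: all admissible products satisfy*

$$\|E_lA_l\cdots E_{j+1}A_{j+1}\|\le CL^2\qquad(1\le j<l<L). \tag{8}$$

The norm is convex in each diagonal entry. It therefore suffices to treat matrices $E_i$ obtained by overwriting $s$ positions of $D_i$ with zeros or ones. There are at most $(2en/s)^{sL}$ choices of positions and values. Fix one such choice.

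Let $q$ be a vector determined by the layers before $i$. The symmetry $g\mapsto-g$ gives $\mathbb E[\mathbf 1\{g^\top y_{i-1}>0\}(g^\top q)^2]\le\|q\|^2/2$. Consequently

$$\mathbb E\|E_iA_iq\|^2\le(1+s/n)\|q\|^2\le(1+1/L)\|q\|^2.$$

By Bernstein's inequality, $\|E_iA_iq\|^2\le(1+2/L)\|q\|^2$ except with probability $2e^{-cn/L^2}$. Iterating, the product in (8) maps a fixed unit vector to a vector of norm at most $e$, except with probability $2Le^{-cn/L^2}$.

Split the coordinates into $\lceil n/s\rceil$ blocks of size at most $s$. For each block, take a $\frac12$-net of its unit sphere with at most $5^s$ points. For sufficiently small $c_1$,

$$\log\big(5^s(2en/s)^{sL}\big)\le sL\log(10en/s)\le cn/(2L^2).$$

A union bound thus covers all choices, net points and pairs $j,l$, with failure probability at most $2nL^3e^{-cn/(2L^2)}$. Each product then has norm at most $2e$ on every block. By Cauchy–Schwarz, its full norm is at most $2e\sqrt{\lceil n/s\rceil}\le CL^2$.

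*Step 2: few preactivations are near zero.* Put $\tau=s/(4n^{3/2})$. Given earlier layers with $\|y_{l-1}\|^2\ge\frac12$, the entries of $z_l$ are independent Gaussians of variance at least $1/n$. Each lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt n=s/(4n)$. By Chernoff's bound, at most $s/2$ entries do so, except with probability $e^{-s/12}$ per layer.

*Step 3: induction over the layers.* Let $\omega=\|w-w_1\|\le c_2L^{-9}$. Write $W_l$ for the initial matrices and $W_l'$ for those of $w$. Feed $(u;u)=\sqrt2\,x$ to both networks, and let $d_l$ be the difference of their outputs at layer $l$, so $d_0=0$. The preactivations at layer $l$ differ by $W_ld_{l-1}+b_l$, where

$$b_l=(W_l'-W_l)\big((y_{l-1};y_{l-1})+d_{l-1}\big).$$

We show by induction that

$$d_l=\bar E_l(W_ld_{l-1}+b_l),\qquad\|d_l\|\le C_1L^3\omega\le1,$$

where $\bar E_l$ is diagonal and both its halves are admissible. Here $C_1\ge3$ is three times the constant in (8), and $c_2$ is chosen small in terms of $C_1$ and $c_1$.

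The induction hypothesis gives $\|b_l\|\le3\omega$ and

$$\|W_ld_{l-1}+b_l\|^2\le(7C_1L^3\omega)^2\le\tau^2s/2.$$

The last inequality holds because $\tau^2s/2=s^3/(32n^3)\ge cL^{-12}$. Hence at most $s/2$ preactivations move by $\tau$ or more. By Step 2, all but $s$ preactivations in each half keep their sign. Take the entries of $\bar E_l$ to be the difference quotients of ReLU, using the entry of $D_l$ where the preactivation does not move. Both halves are then admissible.

Unrolling the recursion and applying (8) to each half gives

$$\|d_l\|=\Big\|\sum_{j\le l}(\bar E_lW_l\cdots\bar E_{j+1}W_{j+1})\bar E_jb_j\Big\|\le L\cdot CL^2\cdot3\omega=C_1L^3\omega.$$

This closes the induction. Part (c) follows because $\phi(x;w)-\phi(x)=d_{L-1}/\sqrt2$.

Summing the failure probabilities over all contexts, and using $m\ge CL^4$, gives the probability stated in the lemma. ∎

## Appendix B: Two Remarks on the Hypotheses

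Neither remark is used in the proof of Theorem 1. In both, $m\to\infty$ and $\alpha\to0$, while $\Lambda$ and $\nu$ stay fixed. We work on the event of Lemma 2 with $\varepsilon=\alpha/2$. Its estimates on weights, features and predictions hold for any sequence of played arms.

**Assumption 1 is satisfiable.** By A.4, the trained matrices of layers $2,\dots,L-1$ have norm at most 5, and all layer outputs have norm at most 3. The chain rule gives

$$\|\nabla_{w_{\rm repr}}f(x_{t,k};w_t)\|\le3L\,5^L\sqrt m\,\|w_{t,\rm last}\|\le3L\,5^L\big(2\alpha\sqrt m+3\Lambda^3\big)=o(\sqrt m).$$

**The normalization is needed.** Suppose Steps 1 and 4 of Algorithm 1 used $\sqrt m\,\phi$ in place of $\phi$. We have $G\succeq\lambda_0I/2$, so by (5) each vector $\phi(x_{t,k};w_t)$ has squared distance at least $\lambda_0/4$ from the span of the features stored in $M_t$. On the orthogonal complement of that span, $M_t=\lambda I$. Every sampling variance would therefore be at least $\nu m\lambda_0/(4\lambda)$, while the means stay bounded. For $K=2$, each arm would be played with probability tending to $1/2$, whatever the observed rewards.
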